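# The Worst-Case Precision of Rank-Based Elicitation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A respondent ranks a fixed list of $N$ events by likelihood, and a researcher must infer each of $n$ probabilities of interest, whatever the respondent believes. For all $N$ above a constant multiple of $n$, we determine the smallest achievable error up to powers of $\log n$. It is $\sqrt n/N^2$ when the events of interest are mutually exclusive and exhaustive, or nested in a known order, and $n/N^2$ when they are unrestricted. The lists attaining these rates are explicit and are ranked truthfully under all risk preferences. The lower bounds apply to every list. They rest on a new version of Bang's plank lemma that controls each coordinate separately. For mutually exclusive events, a random list of at least a constant times $n\log n$ events removes the factor $\sqrt n$, if a small probability of failure is allowed.

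**Keywords.** Belief elicitation, rank order elicitation, scoring rule, plank problem.
**JEL Codes.** C60, D81, D83.

## 1. Introduction

Field researchers often ask which of several events is more likely, because respondents find such questions easier than stating numbers. Bhattacharya and Roth (2016), henceforth BR, show that rankings can be rewarded so that every expected utility maximizer reports truthfully. They also show that a long enough list of synthetic events reveals each probability of interest to within any $\epsilon>0$. With $N$ listed events, their first scheme has error of order $1/N$. Their second, applied to $n$ mutually exclusive events, comes with a guarantee of order $n^2/N$. They leave open how good these constructions are.

In this paper we find how far that precision can be improved. We keep BR's criterion, under which *each* probability must be recovered to within $\epsilon$ at *every* belief. We allow any list fixed in advance, built from any combination of the events of interest and independent lotteries. Table 1 gives the answer.

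| Events of interest | Every list has error at least | Some list has error at most |
|---|---|---|
| Mutually exclusive and exhaustive | $\sqrt n/(N^2\log n)$ | $\sqrt n\log^2 n/N^2$ |
| Nested in a known order | $\sqrt n/(N^2\log n)$ | $\sqrt n\log^3 n/N^2$ |
| Unrestricted | $n/(N^2\log n)$ | $n/N^2$ |

Table 1: Worst-case error up to absolute constants, for $n\ge3$ and $N$ above a constant multiple of $n$.

The dependence on $N$ is natural, since a ranking settles about $N^2/2$ comparisons. The difficulty is the dependence on $n$. For mutually exclusive events, counting rankings gives a lower bound of order $1/N^2$, while measuring the events one at a time cannot beat $n/N^2$. The true rate lies halfway between the two on a logarithmic scale.

Our first contribution is a scheme that attains this rate. It measures each event through its complement, which it cuts into pieces that are shared among many events. One consequence is that a list of $(1+o(1))n$ events already gives error $n^{-3/2+o(1)}$ for mutually exclusive events.

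Our main contribution is the lower bound. It holds for any events of interest on a finite state space and is stated in terms of the eigenvalues of their covariance matrix. For mutually exclusive events, no argument that averages over a fixed prior can prove it: we show that for any prior, some list does far better on most beliefs. The proof therefore constructs two indistinguishable beliefs from the list itself.

Our work belongs to the literature on elicitation that is robust to risk preferences, such as Karni (2009) and Holt and Smith (2016), and especially to the part that recovers bounds from simple reports, such as Schlag and Tremewan (2014). In signal processing, Nguyen, Goyal, and Varshney (2011) recover a vector from the ordering of $N$ linear measurements. Their simulations in fixed dimension show squared error decaying as $N^{-4}$. Plan and Vershynin (2014) and Dirksen and Mendelson (2021) bound the Euclidean diameter of cells cut out by random hyperplanes. Nelson, Nguyễn, and Woodruff (2014) study our coordinatewise criterion for exact linear measurements. There $n$ measurements give zero error, so their lower bounds do not reach our regime. We know of no earlier work that identifies the dependence on $n$ in the first row of Table 1.

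We borrow several tools. Our constructions use the classical vernier scale, polynomial codes as in Kautz and Singleton (1964), and dyadic groupings as in Cormode and Muthukrishnan (2005). The lower bound starts from the method of Bang (1951), who finds a point far from many hyperplanes by optimizing a potential. Ball (1991) combines this with a change of coordinates to treat centrally symmetric bodies, and Nazarov (1998) adapts it to produce bounded functions with large coefficients. The simplex is not centrally symmetric (see Bakaev and Yehudayoff, 2026, on this obstacle), and Nazarov's theorem needs normal vectors that are spread over many coordinates. Our Lemma 4 needs neither assumption, at the price of a logarithm. We pair it with a regularized form of the rescaling of Forster (2002), obtained from an objective studied by Ollila and Tyler (2014).

Section 2 defines the error of a list and bounds it for lists of the kind BR use. Section 3 gives the new schemes. Section 4 proves the lower bound and examines short and random lists. Section 5 concludes. Appendix A proves two geometric lemmas, and Appendix B contains the remaining proofs.

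## 2. The Error of a Rank-Based Scoring Rule

Let $\Omega$ be a finite state space and let $E_1,\dots,E_n\subseteq\Omega$ be the events of interest, with $n\geq2$. The agent's belief $p$ may be any distribution on $\Omega$. For a function $f$ on $\Omega$, write $p(f)=\sum_\omega p(\omega)f(\omega)$. Logarithms are natural unless marked otherwise, and constants in $O(\cdot)$ are absolute. We single out three structures.

- *Mutually exclusive and exhaustive:* $\Omega=\{1,\dots,n\}$ and $E_i=\{i\}$. We then write $p_i=p(E_i)$.
- *Nested in a known order:* $\Omega=\{1,\dots,n+1\}$ and $E_i=\{1,\dots,i\}$.
- *Unrestricted:* $\Omega=\{0,1\}^n$ and $E_i=\{\omega:\omega_i=1\}$.

A *list* consists of $N$ events $A_1,\dots,A_N$, which may depend on the state and on independent lotteries with known odds. The probability of $A_k$ is $p(f_k)$, where $f_k(\omega)=\Pr(A_k\mid\omega)$. A ranking is *truthful* at $p$ if it orders the list by nondecreasing probability, with ties broken arbitrarily.

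A rank-based scoring rule pays a prize for each listed event that occurs, with strictly larger prizes for higher positions. BR's Lemma 1(i) says that if the listed events are mutually exclusive, then every expected utility maximizer with increasing utility strictly prefers truthful rankings to all others.

The *error* of a list is the least $\epsilon$ for which some map from rankings to estimates is within $\epsilon$ of $p(E_i)$ for every $i$, every $p$, and every ranking truthful at $p$. Two beliefs are *confounded* if some ranking is truthful at both.

**Lemma 1.** *(i) Beliefs $p,p'$ are confounded if and only if $p(f_k-f_l)\,p'(f_k-f_l)\ge0$ for all $k,l$. The error of a list is half the largest value of $|p(E_i)-p'(E_i)|$ over all $i$ and all confounded pairs.*

*(ii) For any nonnegative functions $f_1,\dots,f_N$, not all zero, there are mutually exclusive events whose probabilities equal $p(f_1),\dots,p(f_N)$ times a common positive constant.*

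*Proof.* (i) A pair that is strictly reversed rules out a common truthful ranking. If no pair is strictly reversed, sorting by $p(f_k)+p'(f_k)$ gives one. Given a ranking, the best estimate of $p(E_i)$ is the midpoint of its possible range.

(ii) Draw $K$ uniformly from $\{1,\dots,N\}$ and $U$ uniformly from $[0,1]$, independently. Let $A_k$ be the event that $K=k$ and $U\le f_k(\omega)/\max_{l,\omega'}f_l(\omega')$. □

We may therefore describe a list by any nonnegative functions and take truthfulness for granted. Adding events to a list never increases its error. Our lower bounds assume only that the report is truthful, so they do not depend on the payment rule.

Each event in BR's schemes refers to at most one $E_i$. This limits what can be gained by tuning their lotteries.

**Proposition 1.** *Let the $E_i$ be mutually exclusive and exhaustive, and let $N\ge n$.*

*(i) If each $f_k$ is a multiple of some $\mathbb 1_{E_i}$, as in BR's Scheme 2, the error is at least $n^2/(4N^2)$.*

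*(ii) If each $f_k$ is a constant plus a multiple of some $\mathbb 1_{E_i}$, as in BR's Scheme 1, the error is at least $n/(6N^2)$.*

The proof is in Appendix B.

## 3. Eliciting Probabilities from Short Lists

### 3.1. Unrestricted Events

BR's first scheme compares each event with a grid of coins. Listing several slightly shifted copies of the event subdivides that grid.

**Scheme A.** *Fix positive integers $m$ and $k$.*

- *List the constants $a/m$ for $a=1,\dots,m$.*
- *For each $i$, list $\mathbb 1_{E_i}+b/(mk)$ for $b=0,\dots,k-1$.*

**Proposition 2.** *For any events of interest and any $N\ge2n$, Scheme A gives a list of at most $N$ events with error at most $6n/N^2$.*

*Proof.* The ranking compares $p(E_i)$ with $(ak-b)/(mk)$, which runs through all multiples of $1/(mk)$ in $(0,1]$. So the error is at most $1/(2mk)$. Take $m=\lfloor N/2\rfloor\ge N/3$ and $k=\lfloor N/(2n)\rfloor\ge N/(4n)$. □

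### 3.2. Mutually Exclusive Events

To beat Proposition 1 we must list unions of events. We first give a multiplicative version of Scheme A, in which each union has its own tolerance.

**Lemma 2.** *Let $\Omega=\{1,\dots,n\}$, and let $\mathcal S$ be a finite nonempty indexed family of subsets of $\Omega$ with tolerances $\eta_S>0$. Put $\Lambda=\log(n+1)$ and $W=\sum_{S\in\mathcal S}1/\eta_S$. There is a list of at most $|\mathcal S|+1+2\sqrt{\Lambda W}$ events for which any confounded beliefs satisfy*
$$\big|\log(p(S)+1/n)-\log(p'(S)+1/n)\big|\le\eta_S\quad\text{for all }S\in\mathcal S.\tag{1}$$

*Proof.* Let $m=\lceil\sqrt{\Lambda W}\rceil$, $k_S=\lceil\Lambda/(m\eta_S)\rceil$, and $g_S=(1+n\mathbb 1_S)/(n+1)$. List the constants $e^{-a\Lambda/m}$ for $a=1,\dots,m$. For each $S$, list $e^{-b\Lambda/(mk_S)}g_S$ for $b=0,\dots,k_S-1$. The length is at most $m+|\mathcal S|+\Lambda W/m$, which is within the stated bound.

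The number $-\log p(g_S)$ lies in $[0,\Lambda]$. The ranking compares it with every multiple of $\Lambda/(mk_S)\le\eta_S$ in $(0,\Lambda]$. If (1) failed, one of these multiples would lie strictly between its values at $p$ and $p'$, and a pair of listed events would be strictly reversed. □

Since $p_i$ is one minus the probability of the other events, we can recover it from any partition of those events. The next scheme supplies $q$ such partitions for each $i$. They are arranged so that no other event falls too often in a piece with a loose tolerance.

**Scheme B.** *Fix $\alpha>0$ and $q=2^k\ge2$ with $q^3\ge n$. Write elements of the field $\mathbb F_q$ as $k$-bit strings, so that addition is bitwise.*

- *Give each state $j$ a distinct polynomial $P_j$ over $\mathbb F_q$ of degree at most three with zero constant term.*
- *For each $t\in\mathbb F_q$ and each bit string $w$ of length $l\in\{1,\dots,k\}$, form the set $S(t,w)=\{j:P_j(t)\text{ begins with }w\}$, with tolerance $\alpha2^l/k$.*
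- *Add each singleton $\{j\}$, with tolerance $\alpha q$.*
- *Use the list that Lemma 2 gives for this family.*

**Proposition 3.** *Let the $E_i$ be mutually exclusive and exhaustive. For every $\epsilon>0$, Scheme B gives a list with error at most $\epsilon$ and length at most*
$$n+O\!\left(\frac{n}{\log^2n}+\frac{n^{1/4}\log n}{\sqrt\epsilon}\right).$$

*Proof.* Let $p,p'$ be confounded and put $\bar p=(p+p')/2$. For positive $x,y$ we have $|x-y|\le|\log x-\log y|\,(x+y)/2$. So (1) gives, for every set in the family,
$$|p(S)-p'(S)|\le\eta_S\sum_{j\in S}(\bar p_j+1/n).\tag{2}$$
(For empty $S$ both sides vanish.)

Fix $i$ and $t$, and partition $\Omega\setminus\{i\}$ as follows. For $l=1,\dots,k$, the *level-$l$ piece* contains those $j$ for which $P_j(t)$ first differs from $P_i(t)$ in bit $l$. This piece is one of the sets $S(t,w)$ with $w$ of length $l$. Each remaining $j$, for which $P_j(t)=P_i(t)$, forms a singleton piece. Let $\eta(t,j)$ be the tolerance of the piece containing $j$. Summing (2) over the pieces gives
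$$|p_i-p'_i|\le\sum_{j\ne i}\eta(t,j)(\bar p_j+1/n).\tag{3}$$

For $j\ne i$, the polynomial $P_j-P_i$ has degree one, two, or three, so it takes each value at most three times. Exactly $q2^{-l}$ field elements have their first nonzero bit in position $l$. Hence $j$ lies in the level-$l$ piece for at most a fraction $3\cdot2^{-l}$ of the values of $t$. It forms a singleton piece for at most a fraction $3/q$. The average of $\eta(t,j)$ over $t$ is therefore at most
$$\sum_{l=1}^k3\cdot2^{-l}\,\frac{\alpha2^l}{k}+\frac3q\,\alpha q=6\alpha.$$
Averaging (3) over $t$ gives $|p_i-p_i'|\le12\alpha$. With $\alpha=\epsilon/6$, the error is at most $\epsilon$ by Lemma 1.

The family has at most $n+2q^2$ members, and
$$W=\frac1\alpha\left(qk^2+\frac nq\right).$$
Let $q$ be the least power of two that is at least $\max\{2,n^{1/3},\sqrt n/\log n\}$. Then $q$ is of order $\sqrt n/\log n$ and $k=O(\log n)$, so $\Lambda W=O(\sqrt n\log^2n/\epsilon)$. Lemma 2 gives the stated length. □

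The formula for $W$ shows where $\sqrt n$ comes from. Each additional partition has a cost, but it allows the singletons to be measured more coarsely. Section 4 shows that no design escapes the resulting factor, apart from logarithms.

### 3.3. Distribution Functions

Nested events describe a distribution function on a grid, such as the chance that income falls below each of $n$ thresholds.

**Proposition 4.** *Let the $E_i$ be nested in a known order. For every $\epsilon>0$, some list of $O(n+n^{1/4}\log^{3/2}n/\sqrt\epsilon)$ events has error at most $\epsilon$.*

*Proof.* Add null states until there are $2^J$, where $J=\lceil\log_2(n+1)\rceil$. For $l=1,\dots,J$, divide the states into $2^l$ consecutive blocks of equal size. Apply Proposition 3 to these blocks with error $\epsilon/J$, and merge the $J$ lists. Each $E_i$ is a disjoint union of at most one block from each level, so the error is at most $\epsilon$. The length is $\sum_l O\big(2^l+2^{l/4}\,l\sqrt{J/\epsilon}\big)$. □

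## 4. Limits to Precision

### 4.1. A Lower Bound for Every List

We prove a bound for any $M$ comparisons fixed in advance, whether or not they come from a single ranking.

**Proposition 5.** *Let $E_1,\dots,E_n$ be any events and $\pi$ any distribution on $\Omega$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance matrix of their indicators under $\pi$. For an integer $1\le r<n$, put*
$$\kappa=r\Big(\frac1n\sum_{k>r}\lambda_k\Big)^{1/2}.$$
*For any $M\ge n$ real functions $f_1,\dots,f_M$ on $\Omega$, there are beliefs $p,p'$ such that $p(f_h)\,p'(f_h)\ge0$ for all $h$ and*
$$\max_i|p(E_i)-p'(E_i)|\ge\frac{\kappa}{80M\log(4n)}.$$
*In particular, every list of $N\ge\sqrt n$ events has error at least $\kappa/(160N^2\log(4n))$.*

Each comparison is a hyperplane in the space of beliefs, and we need a long segment that crosses none of them. We first choose the direction of the segment. We then thicken each hyperplane into a plank, wide enough that a segment centered outside the plank cannot cross the hyperplane. Finally we look for a center outside all the planks.

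Two lemmas, proved in Appendix A, carry out these steps. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. The first lemma spreads out the normals of the hyperplanes while shrinking only about $r$ dimensions.

**Lemma 3.** *Let $a_1,\dots,a_M\in\mathbb R^d$ with $M\ge d$, and suppose any $d$ of them are linearly independent. For $0<r<d$, there is a positive definite $B$ such that the unit vectors $u_h=B^{1/2}a_h/|B^{1/2}a_h|$ satisfy*
$$B+\frac rM\sum_hu_hu_h^\top=I.$$

The second lemma is the key step. A Euclidean bound on the location of the center would not suffice, because the center must assign nonnegative probability to every state.

**Lemma 4.** *Let $u_1,\dots,u_M\in\mathbb R^d$ be unit vectors, let $\tau_1,\dots,\tau_M>0$, and define*
$$T(Q)=\sum_h\tau_h(u_h^\top Qu_h)\,u_hu_h^\top.$$
*Suppose $\Gamma$ is positive definite and $T(\Gamma)\preceq\Gamma/2$. Put $s_h=(u_h^\top\Gamma u_h)^{1/2}$. Let $z_1,\dots,z_D$ span $\mathbb R^d$ and satisfy $z_j^\top\Gamma z_j\le1$. Then for any reals $b_1,\dots,b_M$ there is an $x\in\mathbb R^d$ with*
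$$|u_h\cdot x-b_h|\ge\tau_hs_h/10\ \text{ for all }h,\qquad|z_j\cdot x|\le\log(2eD)\ \text{ for all }j.$$

The case $\Gamma=I$ has a simple geometric reading. If open planks with unit normals $u_h$ and half-widths $\theta_h$ satisfy $\sum_h\theta_hu_hu_h^\top\preceq\sigma I$, then they miss some point with $\|x\|_\infty\le20\sigma\log(2ed)$. To see this, take $\tau_h=\theta_h/(2\sigma)$, let the $z_j$ be the coordinate vectors, and rescale by $20\sigma$. Under the same hypothesis, a direct application of Bang's lemma gives only a bound of order $\sigma\sqrt d$.

*Proof of Proposition 5.* The covariance matrix depends on $n(n+1)/2$ moments. By Carathéodory's theorem, we may assume that $\pi$ is supported on at most $n(n+1)/2+1\le n^2$ states. Discard the other states.

Let $H\subseteq L^2(\pi)$ be the span of the centered indicators $\varphi_i=\mathbb 1_{E_i}-\pi(E_i)$. Its dimension $d$ is the rank of the covariance matrix. We may assume $\kappa>0$, so that $r<d\le M$. Fix an orthonormal basis of $H$, and let $a_h$ be the orthogonal projection of $f_h$ onto $H$.

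We may also assume that any $d$ of the $a_h$ are linearly independent. Indeed, this holds after an arbitrarily small perturbation of the $f_h$. The conclusion then passes to the limit, because the set of pairs of beliefs is compact and the inequalities are weak.

*Step 1: the direction.* Take $B$ and $u_h$ from Lemma 3. Then
$$B\preceq I,\qquad\operatorname{tr}(I-B)=r,\qquad\sum_hu_hu_h^\top\preceq\frac Mr I.\tag{4}$$
The matrix $\sum_i\varphi_i\varphi_i^\top$ has eigenvalues $\lambda_1,\dots,\lambda_d$. In its eigenbasis, the diagonal entries of $I-B$ lie in $[0,1]$ and sum to $r$. Hence
$$\sum_i|B^{1/2}\varphi_i|^2=\operatorname{tr}\Big(B\sum_i\varphi_i\varphi_i^\top\Big)\ge\sum_{k>r}\lambda_k.$$
Fix $i$ with $|B^{1/2}\varphi_i|\ge\kappa/r$, and let $v=B^{1/2}\varphi_i/|B^{1/2}\varphi_i|$.

*Step 2: the matrix $\Gamma$.* Define $T$ as in Lemma 4, with every $\tau_h$ equal to $\tau=r/(4M)$. By (4), $\operatorname{tr}T(Q)\le\frac14\operatorname{tr}Q$ for positive semidefinite $Q$. So the series
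$$\Gamma=\sum_{k\ge0}(2T)^k\big(vv^\top+I/d\big)$$
converges, and $\operatorname{tr}\Gamma\le4$. Since $\Gamma=vv^\top+I/d+2T(\Gamma)$, the matrix $\Gamma$ is positive definite, and
$$T(\Gamma)\preceq\Gamma/2,\qquad vv^\top\preceq\Gamma.\tag{5}$$

*Step 3: a base belief.* For each state, let $y_\omega\in H$ be the vector with $y_\omega\cdot x=(B^{1/2}x)(\omega)$ for all $x\in H$. Here we evaluate the function $B^{1/2}x\in H$ at $\omega$. Then $\sum_\omega\pi(\omega)(y_\omega\cdot x)^2=|B^{1/2}x|^2$, so
$$\sum_\omega\pi(\omega)y_\omega y_\omega^\top=B.$$
In particular, the $y_\omega$ span $H$. Put $\sigma_\omega=(y_\omega^\top\Gamma y_\omega)^{1/2}$ and $\bar\sigma=\sum_\omega\pi(\omega)\sigma_\omega>0$. By Cauchy–Schwarz, $\bar\sigma^2\le\operatorname{tr}(B\Gamma)\le4$.

Let $L=\log(2en^2)$ and $\rho=1/(2L+2)$. For $x\in H$ define
$$p_x(\omega)=\pi(\omega)\Big(\frac{\sigma_\omega}{\bar\sigma}+\rho\,y_\omega\cdot x\Big).$$
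Functions in $H$ have mean zero under $\pi$, so $p_x$ has total mass one. Since $\bar\sigma\le2$, it is a belief whenever
$$|y_\omega\cdot x|\le(L+1)\sigma_\omega\quad\text{for all }\omega.\tag{6}$$
Moreover,
$$p_x(f_h)=p_0(f_h)+\rho\,a_h\cdot B^{1/2}x=\rho\,|B^{1/2}a_h|\,(u_h\cdot x-b_h)\tag{7}$$
for constants $b_h$ that do not depend on $x$.

*Step 4: the two beliefs.* Apply Lemma 4 with these $b_h$ and with the vectors $y_\omega/\sigma_\omega$, omitting states where $y_\omega=0$. It gives an $x$ with $|y_\omega\cdot x|\le L\sigma_\omega$ for all $\omega$ and $|u_h\cdot x-b_h|\ge\tau s_h/10$ for all $h$. Put
$$x_\pm=x\pm\frac{\tau}{10}v.$$

By (5), $|y_\omega\cdot v|\le\sigma_\omega$. So $x_+$ and $x_-$ satisfy (6), and $p=p_{x_+}$ and $p'=p_{x_-}$ are beliefs. Also by (5), $|u_h\cdot v|\le s_h$. So (7) gives $p(f_h)\,p'(f_h)\ge0$ for all $h$. Finally,
$$p(E_i)-p'(E_i)=\frac{\rho\tau}{5}\,\varphi_i\cdot B^{1/2}v=\frac{\rho\tau}5|B^{1/2}\varphi_i|\ge\frac{\kappa}{40M(L+1)},$$
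and $L+1\le2\log(4n)$.

For a list, apply this result to the $M=N^2$ differences of the listed functions and use Lemma 1(i). □

The bound also covers BR's rules with several lists, where $N$ counts all listed events. It covers adaptive questioning too, as long as the questions serve only to uncover the ranking of a fixed list.

### 4.2. How Long Must the List Be?

Let $\epsilon^*(n,N)$ be the infimum of the error over lists of $N$ events.

**Proposition 6.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$ and $N\ge Cn$.*

*(i) For mutually exclusive and exhaustive events,*
$$\frac{c\sqrt n}{N^2\log n}\le\epsilon^*(n,N)\le\frac{C\sqrt n\log^2n}{N^2}.$$

*(ii) For events nested in a known order, the same bounds hold with $\log^3n$ in place of $\log^2n$.*

*(iii) For unrestricted events,*
$$\frac{cn}{N^2\log n}\le\epsilon^*(n,N)\le\frac{6n}{N^2}.$$

*Each upper bound is attained by a list of mutually exclusive events, which is therefore ranked truthfully regardless of risk preferences.*

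*Proof.* The upper bounds follow by solving for $\epsilon$ in Propositions 3 and 4, and directly from Proposition 2. Lemma 1(ii) makes the listed events mutually exclusive.

For the lower bound in (i), let $\pi$ be uniform. The eigenvalues are $1/n$, repeated $n-1$ times, and $0$. Take $r=\lfloor(n-1)/2\rfloor\ge n/4$. Then $(n-1-r)/n^2\ge1/(3n)$, so $\kappa\ge\sqrt n/7$, and Proposition 5 applies.

For (ii), estimates of the nested events with error $\epsilon$ yield estimates of the $n+1$ states with error $2\epsilon$. So the bound follows from that in (i).

For (iii), let $\pi$ be uniform on $\{0,1\}^n$. All eigenvalues are $1/4$, and $r=\lfloor n/2\rfloor$ gives $\kappa\ge n/9$. □

Part (iii) shows that for unrestricted events, listing arbitrary combinations of the events improves on Scheme A by at most a factor of order $\log n$. For mutually exclusive events, part (i) and Proposition 1 show that combinations are worth a factor of $\sqrt n$, up to logarithms.

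Lists shorter than $n$ face a different obstacle. The following bound adapts a standard argument for exact linear measurements, which Nelson, Nguyễn, and Woodruff (2014) attribute to Gluskin and to Ganguly.

**Proposition 7.** *For mutually exclusive and exhaustive events and $1\le N<n$, every list has error at least $\sqrt{n-N}/n$.*

Propositions 3 and 7 together reveal a plateau. For mutually exclusive and exhaustive events, the shortest list with error $\epsilon$ has $(1+o(1))n$ events throughout the range
$$n^{-3/2}\log^2n\ll\epsilon\ll n^{-1/2}.$$

### 4.3. Does It Help to Randomize the List?

So far, one list has had to work for all beliefs. A researcher might instead draw the list at random, show it to the agent, and accept a small chance of failure. This does not affect the agent's incentives, but it changes the achievable precision.

**Proposition 8.** *Let the $E_i$ be mutually exclusive and exhaustive, and let $\epsilon>0$. There is a distribution over lists of $O(n\log n+\log^2n/\sqrt\epsilon)$ events with the following property. For each fixed belief $p$, with probability at least $1-1/n$, every belief $p'$ confounded with $p$ satisfies $\max_i|p_i-p_i'|\le\epsilon$.*

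Once $N$ exceeds a constant multiple of $n\log n$, random lists thus achieve precision $O(\log^4n/N^2)$ with high probability. By averaging, for any prior over beliefs some fixed list achieves this precision with prior probability at least $1-1/n$. The factor $\sqrt n$ in Proposition 6(i) is therefore the price of a guarantee for every belief. This is why the base belief in the proof of Proposition 5 has to depend on the list.

## 5. Conclusion

We have determined, up to logarithmic factors, how precisely a fixed ranking can reveal each of $n$ probabilities under three structures, for lists longer than a constant multiple of $n$. In each case the error falls with the square of the length of the list, and the structure determines whether it grows as $\sqrt n$ or as $n$.

We have not closed the logarithmic gaps, which are $\log n$ for unrestricted events, $\log^3n$ for mutually exclusive events, and $\log^4n$ for nested events. Our lower bounds do not apply to unrestricted adaptive questioning, where bisection needs only $O(n\log(1/\epsilon))$ comparisons.

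Like BR's model, ours assumes that the agent ranks exactly. Scheme B asks for fine comparisons of compound events, and we do not quantify how strong its incentives are. It is best read as evidence that the lower bound is nearly sharp. The lower bound itself applies to any fixed list that a researcher might take to the field.

## References

Bakaev, E., and A. Yehudayoff (2026): "A Note on the Affine Plank Conjecture," arXiv:2602.20290.

Ball, K. (1991): "The Plank Problem for Symmetric Bodies," *Inventiones Mathematicae*, 104, 535–543.

Bang, T. (1951): "A Solution of the 'Plank Problem'," *Proceedings of the American Mathematical Society*, 2, 990–993.

Bhattacharya, V., and B. N. Roth (2016): "Rank-Based Elicitation Schemes for Relative Likelihoods of Events," Working paper, MIT.

Cormode, G., and S. Muthukrishnan (2005): "An Improved Data Stream Summary: The Count-Min Sketch and Its Applications," *Journal of Algorithms*, 55(1), 58–75.

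Dirksen, S., and S. Mendelson (2021): "Non-Gaussian Hyperplane Tessellations and Robust One-Bit Compressed Sensing," *Journal of the European Mathematical Society*, 23(9), 2913–2947.

Forster, J. (2002): "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65(4), 612–625.

Holt, C., and A. Smith (2016): "Belief Elicitation with a Synchronized Lottery Choice Menu That Is Invariant to Risk Attitudes," *American Economic Journal: Microeconomics*, 8(1), 110–139.

Karni, E. (2009): "A Mechanism for Eliciting Probabilities," *Econometrica*, 77(2), 603–606.

Kautz, W., and R. Singleton (1964): "Nonrandom Binary Superimposed Codes," *IEEE Transactions on Information Theory*, 10(4), 363–377.

Nazarov, F. (1998): "The Bang Solution of the Coefficient Problem," *St. Petersburg Mathematical Journal*, 9(2), 407–419.

Nelson, J., H. L. Nguyễn, and D. P. Woodruff (2014): "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," *Linear Algebra and its Applications*, 441, 152–167.

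Nguyen, H. Q., V. K. Goyal, and L. R. Varshney (2011): "Frame Permutation Quantization," *Applied and Computational Harmonic Analysis*, 31(1), 74–97.

Ollila, E., and D. E. Tyler (2014): "Regularized M-Estimators of Scatter Matrix," *IEEE Transactions on Signal Processing*, 62(22), 6059–6070.

Plan, Y., and R. Vershynin (2014): "Dimension Reduction by Random Hyperplane Tessellations," *Discrete & Computational Geometry*, 51, 438–461.

Schlag, K., and J. Tremewan (2014): "Simple Belief Elicitation," Working paper, University of Vienna.

## A. The Geometric Lemmas

### A.1. Proof of Lemma 3

*Proof.* On positive definite matrices, consider
$$\Phi(B)=\operatorname{tr}B-\log\det B+\frac rM\sum_h\log(a_h^\top Ba_h).$$
Let $J$ be a set of $d$ indices, and let $A_J$ be the invertible matrix with columns $a_h$, $h\in J$. Hadamard's inequality for $A_J^\top BA_J$ gives
$$\sum_{h\in J}\log(a_h^\top Ba_h)\ge\log\det B+2\log|\det A_J|.$$
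Averaging over $J$ shows that, for a constant $K$ independent of $B$,
$$\Phi(B)\ge\operatorname{tr}B-(1-r/d)\log\det B-K.$$
Since $r<d$, the right side tends to infinity when any eigenvalue of $B$ tends to zero or infinity. So $\Phi$ has a minimizer, and its first-order condition is
$$I-B^{-1}+\frac rM\sum_h\frac{a_ha_h^\top}{a_h^\top Ba_h}=0.$$
Multiplying by $B^{1/2}$ on both sides gives the claim. □

### A.2. Proof of Lemma 4

We minimize a potential with one pair of terms for each $z_j$. It grows exponentially in $|z_j\cdot x|$ and has a sharp ridge along every hyperplane. We choose the heights of the ridges so that, near a hyperplane, the concavity of its ridge outweighs all other curvature.

*Proof. Step 1: weights.* The map $T$ preserves positive semidefiniteness and satisfies $\operatorname{tr}(Q\,T(Q'))=\operatorname{tr}(T(Q)\,Q')$. Therefore
$$\operatorname{tr}\big(\Gamma\,T^k(z_jz_j^\top)\big)=z_j^\top T^k(\Gamma)z_j\le2^{-k}.$$
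Since $\Gamma$ is positive definite, the series $Q_j=\sum_{k\ge0}T^k(z_jz_j^\top)$ converges. It satisfies $Q_j=z_jz_j^\top+T(Q_j)$ and $\operatorname{tr}(\Gamma\,T(Q_j))\le1$.

Put $w_{jh}=\tau_h\,u_h^\top Q_ju_h\ge0$, so that $T(Q_j)=\sum_gw_{jg}u_gu_g^\top$. The two properties of $Q_j$ then give
$$(z_j\cdot u_h)^2+\sum_gw_{jg}(u_g\cdot u_h)^2=\frac{w_{jh}}{\tau_h},\qquad\sum_gw_{jg}s_g^2\le1.\tag{8}$$
Also $\tau_h\le1/2$, because $\tau_hs_h^2\le u_h^\top T(\Gamma)u_h\le s_h^2/2$.

*Step 2: the potential.* Define
$$V_j(x)=\sum_gw_{jg}s_g^2\exp\Big(-\frac{|u_g\cdot x-b_g|}{s_g}\Big),\qquad F(x)=\sum_j\Big(e^{z_j\cdot x+V_j(x)}+e^{-z_j\cdot x+V_j(x)}\Big).$$
By (8), $0\le V_j\le1$. Since the $z_j$ span $\mathbb R^d$, the continuous function $F$ tends to infinity with $|x|$. Let $x$ be a minimizer. For every $j$,
$$e^{|z_j\cdot x|}\le F(x)\le F(0)\le2eD.$$
This is the second conclusion of the lemma.

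*Step 3: the minimizer avoids every plank.* Fix $h$. Put $\delta=\tau_hs_h/5$ and $t=|u_h\cdot x-b_h|$, and suppose that $t<\delta/2$. Let $G$ be either of the two exponents with index $j$, and put
$$\Delta_\pm=G(x\pm\delta u_h)-G(x).$$

We first bound the size of these increments. The function $e^{-|y|}$ is 1-Lipschitz. So Cauchy–Schwarz and (8) give
$$|V_j(x\pm\delta u_h)-V_j(x)|\le\delta\sum_gw_{jg}s_g|u_g\cdot u_h|\le\delta\Big(\sum_gw_{jg}(u_g\cdot u_h)^2\Big)^{1/2}.$$
Adding the linear part of $G$ and using (8) again,
$$\Delta_\pm^2\le\frac{2\delta^2w_{jh}}{\tau_h}=\frac{2}{25}\tau_hw_{jh}s_h^2\le1.\tag{9}$$

We next bound their sum. The function $e^{-|y|}+|y|$ has a 1-Lipschitz derivative, so its second difference with step $a$ is at most $a^2$. The second difference of $|y|$ is $2\max\{|a|-|y|,0\}$. Hence
$$e^{-|y+a|}+e^{-|y-a|}-2e^{-|y|}\le a^2-2\max\{|a|-|y|,0\}.$$
Apply this to each term of $V_j$, with $y=(u_g\cdot x-b_g)/s_g$ and $a=\delta\,(u_g\cdot u_h)/s_g$. Keep the negative part only for $g=h$. The linear part of $G$ cancels, and by (8),
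$$\Delta_++\Delta_-\le\frac{\delta^2w_{jh}}{\tau_h}-2w_{jh}s_h(\delta-t).\tag{10}$$

For $|\Delta|\le1$ we have $e^\Delta\le1+\Delta+\Delta^2$. Combining (9) and (10), and using $5\delta/\tau_h=s_h$,
$$e^{\Delta_+}+e^{\Delta_-}-2\le\frac{5\delta^2w_{jh}}{\tau_h}-2w_{jh}s_h(\delta-t)=w_{jh}s_h(2t-\delta).$$
The right side is nonpositive for every $j$. It is negative for some $j$, since $w_{jh}\ge\tau_h(z_j\cdot u_h)^2$ and the $z_j$ span $\mathbb R^d$. Multiplying by $e^{G(x)}$ and summing over all terms of $F$ gives
$$F(x+\delta u_h)+F(x-\delta u_h)<2F(x).$$
This contradicts minimality. Hence $t\ge\delta/2=\tau_hs_h/10$. □

## B. Omitted Proofs

### B.1. Proof of Proposition 1

*Proof.* Assign each listed event to an index $i$ to which it refers, and let $m_i$ be the number assigned to $i$. Two distinct indices $i,j$ satisfy $m_i+m_j\le2N/n$. Consider the beliefs with $p_i=x$ and $p_j=1-x$, for $0<x<1$. Each listed probability is affine in $x$, so each pair changes order at most once.

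In case (i), a pair can change order only if one member is assigned to $i$ and the other to $j$. There are at most $m_im_j\le N^2/n^2$ such pairs. In case (ii), at least one member must be assigned to $i$ or $j$, which leaves at most $2N^2/n$ pairs.

Since $N\ge n$, the order is constant on an open interval of length at least $n^2/(2N^2)$ in case (i), and at least $n/(3N^2)$ in case (ii). Lemma 1(i) completes the proof. □

### B.2. Proof of Proposition 7

*Proof.* Consider the subspace of vectors $v\in\mathbb R^n$ with $\sum_iv_i=0$ and $f_k\cdot v=f_1\cdot v$ for all $k$. Its dimension is at least $n-N$. Its orthogonal projection $\Pi$ therefore has a diagonal entry $\Pi_{ii}\ge(n-N)/n$. Let $v$ be the $i$th column of $\Pi$. Then $v_i=\Pi_{ii}$ and $\|v\|_1\le\sqrt n\,|v|=\sqrt{n\Pi_{ii}}$.

Let $p$ and $p'$ be the positive and negative parts of $2v/\|v\|_1$. Both are beliefs. Moving from one to the other shifts every listed probability by the same amount, so they are confounded. Finally,
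$$p_i-p_i'\ge2\sqrt{\Pi_{ii}/n}\ge2\sqrt{n-N}/n.$$
The claim follows from Lemma 1(i). □

### B.3. Proof of Proposition 8

*Proof.* Choose $q=2^k$ with $n\le q<2n$, and label the states by distinct elements $x_j\in\mathbb F_q$. Put $\alpha=\epsilon/16$ and $J=\lceil2\log_2n\rceil$. Draw $J$ independent uniform nonzero elements $t$ of $\mathbb F_q$.

For each draw and each bit string $w$ of length $l\in\{1,\dots,k\}$, form the set $\{j:tx_j\text{ begins with }w\}$, with tolerance $\min\{1,\alpha2^l/k\}$. This family has at most $2qJ$ members, and $W\le J(2q+k^2/\alpha)$. Lemma 2 gives a list of the stated length.

Fix $p$, $i$, and one draw $t$. Since $j\mapsto tx_j$ is injective, the level-$l$ pieces, defined as in the proof of Proposition 3, partition $\Omega\setminus\{i\}$. Let $\eta(t,j)$ be the tolerance of the piece containing $j$. For $0\le\eta\le1$ we have $e^\eta-1\le2\eta$. So by (1), every $p'$ confounded with $p$ satisfies
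$$|p_i-p_i'|\le X_i(t),\qquad\text{where}\quad X_i(t)=2\sum_{j\ne i}\eta(t,j)(p_j+1/n).$$
This bound does not depend on $p'$.

For $j\ne i$, the element $t(x_j-x_i)$ is uniform over the nonzero elements of $\mathbb F_q$. So $j$ lies in the level-$l$ piece with probability $q2^{-l}/(q-1)\le2^{1-l}$. Hence the expectation of $\eta(t,j)$ is at most $2\alpha$, and that of $X_i(t)$ is at most $8\alpha=\epsilon/2$.

By Markov's inequality, $X_i(t)>\epsilon$ with probability at most $1/2$. The probability that some $i$ has $X_i(t)>\epsilon$ on all $J$ draws is at most $n2^{-J}\le1/n$. □
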